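\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fz}{f_{\mathbf{z},\sigma}}
\newcommand{\Rz}{\mathcal{R}^\sigma_{\mathbf{z}}}

\title{A Short Proof of the Error Bound for\\ Correntropy Based Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Correntropy based regression replaces the square loss by a bounded nonconvex loss with a scale parameter $\sigma$. Feng showed that it learns the conditional mean function, with exponential confidence, when the response has only a bounded conditional moment of order $1+\epsilon$. His argument combines a comparison theorem for risks, two variance estimates, Bernstein's inequality, a uniform ratio inequality, and an error decomposition. We give a self-contained proof, about one page long, that dispenses with these steps. First, we show that the exponential of an increment of the correntropy loss is controlled pointwise by the corresponding increment of the square loss. Second, we take expectations and apply Markov's inequality once, on a finite net. This proves the full theorem with explicit constants. The same argument also improves the bias term from $\sigma^{-\min\{\epsilon,2\}}$ to $\sigma^{-\min\{2\epsilon,4\}}$, and an example shows that the exponent $4$ cannot be increased.
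\end{abstract}

\section{Introduction and Preliminaries}
The subject of this paper is the estimation of a conditional mean from heavy-tailed data. Let $(X,Y)$ have an unknown distribution $\rho$ on $\mathcal{X}\times\mathbb{R}$, where $\mathcal{X}\subset\mathbb{R}^d$ is compact, and write
\begin{align}\label{model}
Y=f^\star(X)+\varepsilon,\qquad \E(\varepsilon|X)=0.
\end{align}
From independent copies $\mathbf{z}=\{(x_i,y_i)\}_{i=1}^n$ of $(X,Y)$, we wish to recover $f^\star$ in the norm $\|f\|_{2,\rho}=(\E f(X)^2)^{1/2}$. The noise may depend on $X$, may be skewed, and may have infinite variance. A few observations can then dominate the least squares criterion, so one turns to losses that discount large residuals.

\subsection{MCCR: The Estimator and Its Existing Analysis}
Fix a compact set $\HH\subset C(\mathcal{X})$ and a scale $\sigma>0$. Maximum correntropy criterion based regression (MCCR) \cite{liu,feng2015} maximizes $\sum_i\exp(-(y_i-f(x_i))^2/\sigma^2)$ over $\HH$. Equivalently, it returns any
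\begin{align}\label{MCCR}
\fz\in\arg\min_{f\in\HH}\Rz(f),\qquad
\Rz(f)=\frac1n\sum_{i=1}^n\ell_\sigma(y_i-f(x_i)),\qquad
\ell_\sigma(t)=\sigma^2\bigl(1-e^{-t^2/\sigma^2}\bigr).
\end{align}

Error bounds for \eqref{MCCR} were obtained under a fourth moment condition in \cite{feng2015} and under a $(1+\epsilon)$-moment condition in \cite{fengwu}. Assuming a bounded \emph{conditional} $(1+\epsilon)$-moment, metric entropy of order $\eta^{-q}$, and $f^\star\in\HH$, Feng \cite{feng} showed that for $\sigma>1$, with probability at least $1-\delta$,
\begin{align}\label{target}
\|\fz-f^\star\|_{2,\rho}^2\le C\log(2/\delta)\left(\frac{1}{\sigma^{\min\{\epsilon,2\}}}+\frac{\sigma}{n^{1/(q+1)}}\right),
\end{align}
where $C$ does not depend on $n$, $\sigma$, or $\delta$. This is the main theorem of \cite{feng}, and it is the result we reprove.

The proof sketched in \cite{feng} follows \cite{fengwu}. It imports a comparison theorem between the excess $\ell_\sigma$-risk and the squared $L^2$ distance. It then bounds the variance of the excess loss, separately for $\epsilon<1$ and $\epsilon\ge1$, and derives a uniform ratio inequality from Bernstein's inequality. Finally, it combines two sample error estimates that involve two auxiliary population minimizers. The analysis of Huber regression in \cite{huber} has the same structure, and that in \cite{fangu} uses peeling and truncation.

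\subsection{Simplifications Brought by This Study}
Our proof rests on one deterministic inequality, Theorem \ref{thm:pointwise}. Its left side is the exponential of a correntropy increment, which is the quantity that Markov's inequality needs. Its right side contains the least squares increment, whose mean is exactly $-\|f-f^\star\|_{2,\rho}^2$. We can therefore pass directly from the empirical criterion to the $L^2$ error. The population $\ell_\sigma$-risk, its minimizer, and the variance of the excess loss never appear, and one computation covers every $\epsilon>0$.

The ingredients have clear precedents. Bounding the exponential of an influence function by a polynomial is Catoni's idea \cite{catoni}; see \cite{chen} for moments of order below two, and \cite{fanli} for the loss obtained by integrating Catoni's function. A form of his inequality with a multiplier is combined with Jensen's inequality in \cite{cai}, to study an estimating equation in linear regression. The passage from an exponential moment to an error bound through a net is standard \cite{erven,mehta,zhang}. For the Huber loss, a squared bias of order $\sigma^{-2\epsilon}$ and corresponding lower bounds appear in \cite{fangu}. Our contribution is to observe that a Catoni-type inequality for the redescending derivative of $\ell_\sigma$, integrated along a segment, replaces the whole chain of estimates described above.

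Section \ref{sec:pointwise} proves the pointwise inequality, and Section \ref{sec:main} deduces \eqref{target}. Together they form the complete proof. Section \ref{sec:saturation} and the appendix contain complements that the proof does not use. Section \ref{sec:conclusion} concludes.

\section{MCCR: An Exponential Comparison with Least Squares}\label{sec:pointwise}
Shifting a prediction by $u$ changes a residual $r$ into $r-u$, and so lowers the square loss by $2ru-u^2$. This quantity controls the decrease of the correntropy loss even after exponentiation.

\begin{theorem}\label{thm:pointwise}
Let $A,\sigma>0$, $0<\theta\le1$, and $\lambda=1/(2A\sigma)$. For all $r\in\mathbb{R}$ and $|u|\le A$,
\begin{align}\label{pointwise}
e^{\lambda[\ell_\sigma(r)-\ell_\sigma(r-u)]}\le 1+\lambda\left(2ru-u^2+\frac{4|u|\,(|r|+|u|)^{1+\theta}}{\sigma^\theta}\right).
\end{align}
\end{theorem}

\begin{proof}
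We have $\ell_\sigma'(t)=2\sigma\varphi(t/\sigma)$ with $\varphi(s)=se^{-s^2}$. Since $e^{s^2}\ge1+s^2\ge2|s|$ and $1-e^{-s^2}\le s^2$,
\begin{align}\label{phi}
|\varphi(s)|\le\min\{|s|,\tfrac12\},\qquad |\varphi(s)-s|\le|s|\min\{s^2,1\}.
\end{align}
Hence both $\varphi(s)^2$ and $|\varphi(s)-s|$ are at most $|s|^{1+\theta}$. As $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
\begin{align}\label{catoni}
e^{a\varphi(s)}\le1+as+2|a||s|^{1+\theta}\qquad\text{for all } |a|\le1,\ s\in\mathbb{R}.
\end{align}
Put $a=2\lambda\sigma u=u/A$ and $s_t=(r-tu)/\sigma$. The exponent in \eqref{pointwise} equals $\int_0^1a\varphi(s_t)\,\mathrm{d}t$. By Jensen's inequality and \eqref{catoni}, the left side of \eqref{pointwise} is at most
\begin{align*}
\int_0^1e^{a\varphi(s_t)}\,\mathrm{d}t\le1+\int_0^1as_t\,\mathrm{d}t+2|a|\int_0^1|s_t|^{1+\theta}\,\mathrm{d}t.
\end{align*}
Here $\int_0^1as_t\,\mathrm{d}t=\lambda(2ru-u^2)$ and $|s_t|\le(|r|+|u|)/\sigma$, which gives \eqref{pointwise}.
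\end{proof}

Note also that $\ell_\sigma$ is $\sigma$-Lipschitz, because $|\varphi|\le\frac12$.

\section{MCCR: A Direct Approach to Learning the Conditional Mean}

\subsection{Learning with MCCR under a Conditional Moment Assumption}\label{sec:main}
We work in the model \eqref{model}, with the two assumptions of \cite{feng}.

\begin{assumption}\label{moment}
For some $\epsilon>0$ and $M>0$, we have $\E(|Y|^{1+\epsilon}|X=x)\le M$ at every $x\in\mathcal{X}$.
\end{assumption}

\begin{assumption}\label{capacity}
For some $q>0$ and $c>0$, we have $\log\mathcal{N}(\HH,\eta)\le c\eta^{-q}$ for every $\eta>0$. Here $\mathcal{N}(\HH,\eta)$ is the least number of sup-norm balls of radius $\eta$, centered in $\HH$, that cover $\HH$.
\end{assumption}

Set $B=\sup_{f\in\HH}\|f-f^\star\|_\infty$ and $A=B+2M^{1/(1+\epsilon)}$. Assumption \ref{moment} gives $|f^\star|\le M^{1/(1+\epsilon)}$, and $|\varepsilon|\le|Y|+|f^\star(X)|$. By Minkowski's inequality,
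\begin{align}\label{A}
\E\bigl((|\varepsilon|+B)^p\,\big|\,X\bigr)\le A^p\qquad\text{for }1\le p\le1+\epsilon.
\end{align}
When $f^\star\in\HH$, we have $B\le2(2c)^{1/q}$, since Assumption \ref{capacity} forces $\mathcal{N}(\HH,(2c)^{1/q})=1$. Thus $A$ is bounded in terms of $M,\epsilon,c,q$ alone.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{moment} and \ref{capacity} hold, let $f^\star\in\HH$ and $\sigma>1$, and put $\theta=\min\{\epsilon,1\}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, every solution of \eqref{MCCR} satisfies
\begin{align}\label{main}
\|\fz-f^\star\|_{2,\rho}^2\le\frac{32A^{2+2\theta}}{\sigma^{2\theta}}+\frac{(6+8Ac)\,\sigma}{n^{1/(q+1)}}+\frac{8A\sigma\log(1/\delta)}{n}.
\end{align}
In particular, \eqref{target} holds with $C$ depending only on $M,\epsilon,c,q$.
\end{theorem}

\begin{proof}
Let $\lambda=1/(2A\sigma)$ and $b=A^{1+\theta}\sigma^{-\theta}$. For $f\in\HH$, apply Theorem \ref{thm:pointwise} with $r=\varepsilon$ and $u=f(X)-f^\star(X)$, so that $r-u=Y-f(X)$ and $|u|\le B\le A$. From $\E(\varepsilon|X)=0$ and \eqref{A} we get
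\begin{align}\label{key}
\E\Bigl(e^{\lambda[\ell_\sigma(Y-f^\star(X))-\ell_\sigma(Y-f(X))]}\,\Big|\,X\Bigr)\le1+\lambda\bigl(4b|u|-u^2\bigr)\le1+\lambda\bigl(8b^2-\tfrac12u^2\bigr).
\end{align}
Average over $X$, use $1+x\le e^x$, and multiply over the $n$ independent observations. This shows that $\E Z_f\le1$, where
\begin{align*}
Z_f=\exp\Bigl(n\lambda\Bigl[\tfrac12\|f-f^\star\|_{2,\rho}^2-8b^2+\Rz(f^\star)-\Rz(f)\Bigr]\Bigr).
\end{align*}

Let $\eta=n^{-1/(q+1)}$, and let $G\subset\HH$ be a fixed $\eta$-net with $\log|G|\le c\eta^{-q}=cn\eta$. By Markov's inequality, $\sum_{g\in G}Z_g\le|G|/\delta$ with probability at least $1-\delta$. On this event, choose $g\in G$ with $\|g-\fz\|_\infty\le\eta$. Since $\ell_\sigma$ is $\sigma$-Lipschitz and $f^\star\in\HH$,
\begin{align}\label{basic}
\Rz(g)\le\Rz(\fz)+\sigma\eta\le\Rz(f^\star)+\sigma\eta.
\end{align}
Taking logarithms in $Z_g\le|G|/\delta$ therefore gives
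\begin{align*}
\tfrac12\|g-f^\star\|_{2,\rho}^2\le8b^2+\sigma\eta+2A\sigma\Bigl(c\eta+\frac{\log(1/\delta)}{n}\Bigr).
\end{align*}
Now \eqref{main} follows from $\|\fz-f^\star\|_{2,\rho}^2\le2\|g-f^\star\|_{2,\rho}^2+2\eta^2$ and $\eta^2\le\sigma\eta$. Finally, \eqref{main} implies \eqref{target} because $2\theta\ge\min\{\epsilon,2\}$, $1/n\le\eta$, and $\log(2/\delta)\ge\log2$.
\end{proof}

\subsection{Learning with MCCR and the Saturation Effect}\label{sec:saturation}
The bound \eqref{target} stops improving at $\epsilon=2$, which \cite{feng} calls the saturation effect. For $\epsilon<2$, the bias term in \eqref{main} is already of smaller order than the one in \eqref{target}. If the two remainders merged in \eqref{catoni} are kept apart, the same proof finds the exact order at which the bias saturates.

\begin{theorem}\label{thm:saturation}
\emph{(i)} Under the hypotheses of Theorem \ref{thm:main}, the bound \eqref{target} holds with $\sigma^{-\min\{2\epsilon,4\}}$ in place of $\sigma^{-\min\{\epsilon,2\}}$.

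\emph{(ii)} Let $\HH$ consist of the constants in $[-1,1]$, let $f^\star=0$, and let the noise be bounded with $\E\varepsilon^3\ne0$. For every sufficiently large fixed $\sigma$, almost surely,
\begin{align*}
\liminf_{n\to\infty}\|\fz-f^\star\|_{2,\rho}^2\ge\frac{(\E\varepsilon^3)^2}{2\sigma^4}.
\end{align*}
\end{theorem}

The proof is in the appendix. The example in (ii) satisfies both assumptions for all $\epsilon,q>0$, so no moment condition can raise the exponent $4$. With $\kappa=\min\{\epsilon,2\}$, $n\ge2$, and $\sigma=n^{1/((2\kappa+1)(q+1))}$, part (i) yields, with probability at least $1-\delta$,
\begin{align*}
\|\fz-f^\star\|_{2,\rho}^2\le 2C\log(2/\delta)\,n^{-\frac{2\kappa}{(2\kappa+1)(q+1)}}.
\end{align*}
The corresponding exponent in \cite{feng} is $\kappa/((\kappa+1)(q+1))$. For $\epsilon\ge2$ and $q\to0$, the limiting rate thus improves from $n^{-2/3}$ to $n^{-4/5}$.

\section{Conclusion and Future Work}\label{sec:conclusion}
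We derived the error bound of \cite{feng} from a pointwise comparison with the square loss and one application of Markov's inequality. The upper bounds use the loss only through \eqref{phi}. They therefore hold for any loss, convex or not, with derivative $2\sigma\varphi(t/\sigma)$ for a continuous $\varphi$ satisfying \eqref{phi}.

Two questions are not addressed here. We do not claim that the term $\sigma n^{-1/(q+1)}$, or the resulting rate in $n$, is optimal. Also, like \cite{feng}, we use a uniformly bounded hypothesis space, and penalized schemes over unbounded spaces would need a further argument.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:saturation}]
(i) Now take $\theta=\min\{\epsilon,2\}$ and $b=A^{1+\theta}\sigma^{-\theta}$. By \eqref{phi}, $|\varphi(s)-s|\le|s|^{1+\theta}$ and $\varphi(s)^2\le|s|/2$. Hence, for $|a|\le1$,
\begin{align*}
e^{a\varphi(s)}\le1+as+|a||s|^{1+\theta}+\tfrac12a^2|s|.
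\end{align*}
Use this in place of \eqref{catoni}, with $\lambda=1/(8A\sigma)$ and $a=2\lambda\sigma u=u/(4A)$. The same integration gives
\begin{align*}
e^{\lambda[\ell_\sigma(r)-\ell_\sigma(r-u)]}\le1+\lambda\left(2ru-u^2+\frac{2|u|(|r|+|u|)^{1+\theta}}{\sigma^\theta}+\frac{u^2(|r|+|u|)}{4A}\right).
\end{align*}
By \eqref{A} with $p=1+\theta$ and $p=1$, the left side of \eqref{key} is at most
\begin{align*}
1+\lambda\bigl(2b|u|-\tfrac34u^2\bigr)\le1+\lambda\bigl(4b^2-\tfrac12u^2\bigr).
\end{align*}
The rest of the proof of Theorem \ref{thm:main} now gives \eqref{main} for the new $\theta$, with $32A$ in place of $8A$.

(ii) Let $F(t)=\frac1n\sum_i\ell_\sigma(y_i-t)$. Since $|\varphi'(s)|=|1-2s^2|e^{-s^2}\le1$, we have $|F''|\le2$. A minimizer $t$ of $F$ on $[-1,1]$ is an endpoint or a zero of $F'$, so $|t|\ge\min\{1,|F'(0)|/2\}$. By the strong law of large numbers, $F'(0)/2$ converges almost surely to $-\E(\varepsilon e^{-\varepsilon^2/\sigma^2})$. As $\varepsilon$ is bounded and centered, this limit equals $\sigma^{-2}\E\varepsilon^3+O(\sigma^{-4})$, and the claim follows.
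\end{proof}

\paragraph{The case $f^\star\notin\HH$.}
The sketch in \cite{feng} passes through a version of \eqref{target} that includes the approximation error. This version also follows from our argument. Let $f_\HH$ minimize $\|f-f^\star\|_{2,\rho}$ over $\HH$. Replacing $a$ by $-a$ in the proof of Theorem \ref{thm:pointwise} reverses the signs of the exponent and of $2ru-u^2$ in \eqref{pointwise}. So \eqref{key}, with its exponent negated, holds with the final bound $1+\lambda(8b^2+\frac32u^2)$. By independence and Markov's inequality, with probability at least $1-\delta$,
\begin{align*}
\Rz(f_\HH)-\Rz(f^\star)\le D:=\tfrac32\|f_\HH-f^\star\|_{2,\rho}^2+8b^2+\frac{2A\sigma\log(1/\delta)}{n}.
\end{align*}
Using $\Rz(\fz)\le\Rz(f_\HH)$ in \eqref{basic}, we obtain \eqref{main} with $4D$ added to its right side, with probability at least $1-2\delta$. The constants now depend on $B$ as well.

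\end{document}
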